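# THE WORST-CASE LOCAL RATE OF THE SAFE-GUARDED SEQUENTIAL SUBSPACE METHOD AT THE BOUNDARY OF THE HARD CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager's sequential subspace method (SSM) minimizes a quadratic over a sphere by searching a small subspace that contains a sequential quadratic programming (SQP) iterate. With a safe-guarded multiplier, any such subspace was claimed to give quadratic convergence on the boundary between the easy and the hard case. We show that this claim fails for every boundary problem. We then determine the worst-case local rate of the main loop of the published algorithm, in exact arithmetic, over boundary problems with a simple smallest eigenvalue. The cost error converges linearly, with factor $1-\Theta(\kappa^{-1/3})$ for large $\kappa$, where $\kappa$ bounds the ratio of the width of the spectrum to its first gap. The lower bound holds in dimension five, on an open set of starting points. It also holds, in dimension $\ell+4$, when $\ell\le\sqrt\kappa/4$ Lanczos vectors of the SQP system are kept in the subspace. Nondegenerate problems near these examples have an arbitrarily long linear phase.

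**Key words.** trust region subproblem, sequential subspace method, hard case, convergence rate, lower bound, Krylov space

**AMS subject classifications.** 90C20, 65F10, 65Y20

## 1. Introduction

We study how quickly the sequential subspace method solves the problem

$$\text{minimize } f(x)=x^TAx-2b^Tx\quad\text{subject to }\|x\|=r, \tag{1.1}$$

where $A$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$, $r>0$, and the norm is Euclidean. We call (1.1) a *boundary problem* if $b$ lies in the range of $A-\lambda_1I$ and $x^*=(A-\lambda_1I)^\dagger b$ has norm exactly $r$. Then $x^*$ is the only solution, and its multiplier is $-\lambda_1$. These problems form the edge of the hard case of Moré and Sorensen [10]. Hager [7] calls them nondegenerate-degenerate. An example is a consistent, rank-deficient least squares problem in which $r$ is the norm of the minimum norm solution.

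SSM was introduced in [7]. Each iteration solves (1.1) on a subspace containing the SQP iterate. Theorem 3.1 of [7] gives local quadratic convergence for all problems except the boundary problems, and Lemma 3.4 of [7] asserts it for those as well, provided that the multiplier is safe-guarded. Hager and Park [8] later proved global convergence when the subspace contains the iterate, the gradient, and an eigenvector for $\lambda_1$, with a rate that is at least linear for nondegenerate problems. The method has been developed for trust region algorithms by Erway, Gill, and Griffin [5], and for Stiefel manifolds by Chen, Cheng, and Holtz [3].

Boundary problems are known to be delicate in other respects. Jiang and Li [9] obtain an error bound with exponent $1/4$ for them, in place of the usual $1/2$, and a sublinear rate estimate for projected gradient methods. Newton's method typically converges with ratio $1/2$ at a singular root [4, 11]. Neither fact decides the rate of SSM, because its subspace includes an approximation to the singular direction and the cost is minimized exactly. The Krylov space lower bounds of Carmon and Duchi [2] do not decide it either, since SSM solves a linear system in each iteration. We know of no published correction to [7, Lemma 3.4] and no published lower bound on the local rate of SSM for boundary problems.

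In section 2 we show that [7, Lemma 3.4] is false for every boundary problem. That argument uses the smallest admissible subspace, so it leaves open whether the larger subspace used in practice restores fast convergence. Our main result, in section 3, is that in the worst case it does not. Suppose that $\lambda_1$ is simple and $(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)\le\kappa$, with $\kappa$ large. The worst-case local convergence factor for the cost is then $1-\Theta(1/N)$, where $N=\kappa^{1/3}$ for the main loop of [7, Algorithm 4]. With an exact eigenvector and the safe-guard of [7, Lemma 3.4], the same holds with $N=\min\{\kappa,(r^2\kappa)^{1/3}\}$ when this number is large. Thus, as $\epsilon\to0$, accuracy $\epsilon$ can cost on the order of $N\log(1/\epsilon)$ SQP solves rather than $\log\log(1/\epsilon)$. Section 4 treats nearby nondegenerate problems and a remedy that uses a second solve.

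The slow iterates follow a two-cycle of a rescaled iteration. The idea of studying such cycles comes from the work of Akaike [1] and Forsythe [6] on gradient methods. Chebyshev-type spectra are a standard device in Krylov space lower bounds; see, for example, [2]. All our statements concern exact arithmetic.

## 2. The SQP step

For $\|x\|=r$, define

$$\rho(x)=\frac{x^T(b-Ax)}{r^2},\qquad R(x)=b-(A+\rho(x)I)x .$$

Given a multiplier estimate $\mu$, the step $z=\mathrm{SQP}(\mu,b,x)$ is obtained from

$$(A+\mu I)z+\nu x=b-(A+\mu I)x,\qquad x^Tz=0 . \tag{2.1}$$

As in [7], the pseudoinverse is used if this system for $(z,\nu)$ is singular. Lemma 3.4 of [7] includes the following assertion for boundary problems. If $x_k$ is near $x^*$, $\mu_k=-\lambda_1+\|R(x_k)\|$, and $x_{k+1}$ solves (1.1) on any subspace containing $x_k+z$, then

$$\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2. \tag{2.2}$$

In the proofs we shift $A$ and the multipliers so that $\lambda_1=0$, and we divide $x$ and $b$ by $r$. Then $b=Ax^*$. A unit vector can be written

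$$x=x^*+e+t\phi,$$

where $e$ is in the range of $A$ and $\phi$ is a unit null vector. We have

$$\|x-x^*\|^2=t^2+\|e\|^2=-2e^Tx^*,\qquad \Delta(x):=f(x)-f(x^*)=e^TAe. \tag{2.3}$$

For later use, we solve (2.1) with $b$ replaced by $b+c$, where $c=c_1\phi+c_+$ and $c_+$ is in the range of $A$. Let $\mu>0$, $\hat\mu=\mu+\nu$, and $u=x^*+e$, and let $G$ be the restriction of $(A+\mu I)^{-1}$ to the range of $A$. The first equation of (2.1) gives $z=z_1\phi+z_+$ with

$$z_1=(c_1-\hat\mu t)/\mu,\qquad z_+=G(c_+-Ae-\hat\mu u). \tag{2.4}$$

Since $GAe=e-\mu Ge$ and $-u^Te=(t^2-\|e\|^2)/2$, the second equation gives

$$\hat\mu=\frac{\tfrac12(t^2-\|e\|^2)+\mu u^TGe+u^TGc_++tc_1/\mu}{u^TGu+t^2/\mu}. \tag{2.5}$$

**THEOREM 2.1.** *Consider any boundary problem, and any feasible $x_0$ that is not orthogonal to the eigenspace of $\lambda_1$. Let $x_{k+1}$ solve (1.1) on the span of $x_k+\mathrm{SQP}(\mu_k,b,x_k)$, where the $\mu_k>-\lambda_1$ are arbitrary. Then*

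$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\ge 1/2 .$$

*In particular, assertion (2.2) fails for every boundary problem.*

*Proof.* With $c=0$, (2.5) rearranges to

$$1-\frac{2\hat\mu}{\mu}=\frac{\mu\,x^{*T}Gx^*+e^TAGe}{\mu\,u^TGu+t^2}>0. \tag{2.6}$$

By (2.4), the null component of $x+z$ is $(1-\hat\mu/\mu)t\phi$, which is longer than $|t|/2$ if $t\ne0$. Now $x_{k+1}=\pm(x_k+z)/\|x_k+z\|$ and $x_k^T(x_k+z)=1$, so

$$|t_{k+1}|>\tfrac12|x_k^Tx_{k+1}|\,|t_k|>0 .$$

If $x_k\to x^*$, then $\liminf|t_{k+1}/t_k|\ge1/2$, and the bound follows. Otherwise the bound is trivial.

If $t\ne0$, then $R(x)=-Ae-\rho(x)x\neq0$. Indeed, $R(x)=0$ would give $\rho(x)=0$, then $e=0$, and then $t=0$ by (2.3). Hence the multiplier used in (2.2) is among those allowed here, and (2.2) would contradict the bound for $x_0$ near $x^*$. ∎

*Remark.* The proof of [7, Lemma 3.4] ends by reusing an argument for problems with multiple solutions. At (3.30) of [7], that argument passes from $t^2=\delta^2+O(\epsilon^2)$ to $|t|=\delta+O(\epsilon^2)$. This requires $\delta>0$, whereas $\delta=0$ for a boundary problem. Theorem 3.1 of [7] is not affected.

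## 3. Safe-guarded iterations; local convergence

We return briefly to the original scaling. Let $\mathcal P(\kappa,r)$ be the set of boundary problems of radius $r$, in any dimension, such that

$$\lambda_1<\lambda_2,\qquad \lambda_n-\lambda_1\le\kappa(\lambda_2-\lambda_1).$$

Let $\phi$ be a unit eigenvector for $\lambda_1$. With $P=I-xx^T/r^2$, put

$$\mathcal K_\ell(x)=\operatorname{span}\{(PAP)^jR(x):0\le j<\ell\}.$$

This is the span of the first $\ell$ unpreconditioned Lanczos vectors of the projected SQP system [7, (4.1)]. Taking $\ell=1$ below gives the four-vector subspace of [7].

The first algorithm uses an exact eigenvector and the safe-guard of [7, Lemma 3.4]. We describe one iteration.

**ALGORITHM 1 (EXACT EIGENVECTOR).**

1. Set $\mu=-\lambda_1+\|R(x)\|$ and $z=\mathrm{SQP}(\mu,b,x)$.
2. Replace $x$ by a solution of (1.1) on $\mathcal S=\operatorname{span}\{x,z,\phi\}+\mathcal K_\ell(x)$.

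The second algorithm also updates a unit vector $v$. Write $\theta(v)=v^TAv$ and $\operatorname{res}(v)=\|Av-\theta(v)v\|$. The routine $\mathrm{SSM}(\mathcal S)$ returns a solution of (1.1) on $\mathcal S$ and a unit vector minimizing $\theta$ on $\mathcal S$.

**ALGORITHM 2 (RITZ VECTOR).**

1. Set $\mu=\max\{\rho(x),\operatorname{res}(v)-\theta(v)\}$ and $z=\mathrm{SQP}(\mu,b,x)$.
2. Set $\mathcal S=\operatorname{span}\{x,z,v\}+\mathcal K_\ell(x)$ and $(x,v)\leftarrow\mathrm{SSM}(\mathcal S)$.
3. If $\operatorname{res}(v)-\theta(v)>\rho(x)$ and $\operatorname{res}(v)>\|R(x)\|/r$, add $\mathrm{SQP}(\operatorname{res}(v)-\theta(v),0,v)$ to $\mathcal S$ and set $(x,v)\leftarrow\mathrm{SSM}(\mathcal S)$.

For $\ell=1$, Algorithm 2 is the main loop of [7, Algorithm 4] without its stopping test. A *start* is a feasible $x_0$ for Algorithm 1, or a pair $(x_0,v_0)$ in the product of the two spheres for Algorithm 2. The *exact start* is $x^*$ or $(x^*,\phi)$, respectively. Let $\Delta_k=f(x_k)-f(x^*)$.

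**THEOREM 3.1.** *Let $r>0$, $\kappa\ge1$, and $\ell\ge1$. Set*

$$N=\min\{\kappa,(r^2\kappa)^{1/3}\}\ \text{ for Algorithm 1},\qquad N=\kappa^{1/3}\ \text{ for Algorithm 2}.$$

(a) *If $N\ge2$, then for every problem in $\mathcal P(\kappa,r)$ and every start sufficiently near the exact start,*

$$\limsup_{k\to\infty}\Delta_k^{1/k}\le1-1/N .$$

(b) *If $N>10$ and $\ell\le\sqrt\kappa/4$, then there are a problem in $\mathcal P(\kappa,r)$ with $n=\ell+4$, a positive number $q\ge1-130/N$, and an open set of starts whose closure contains the exact start, with the following property. From each of these starts, $x_k\to x^*$ and, for all $k\ge0$,*

$$\Delta_{k+1}\ge q\Delta_k>0,\qquad \|x_{k+1}-x^*\|\ge q^{1/4}\|x_k-x^*\| .$$

For the proof we normalize as in section 2, and we also scale $(A,b)$ so that $\lambda_2=1$. The multiplier in Algorithm 1 becomes $\mu=r\|R(x)\|$, where $r$ is now only a parameter. The last test in Algorithm 2 becomes $\operatorname{res}(v)>\|R(x)\|$. Define

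$$\|e\|_A^2=e^TAe,\qquad w=A^\dagger x^*,\qquad m=w^Tx^*=\|w\|_A^2\le1 .$$

Note that $\|e\|\le\|e\|_A\le\|Ae\|$ for $e\perp\phi$, and $\|A\|\le\kappa$. Constants in $O(\cdot)$ terms may depend on the problem and on $\ell$.

### 3.1. The upper bound

The exponent $1/3$ comes from two competing effects. A large residual makes the gradient step effective. A small residual gives a small shift, which makes the SQP step effective.

**LEMMA 3.2.** *Fix $\gamma>0$ with $N=\min\{\kappa,(\gamma^2\kappa)^{1/3}\}\ge2$. Suppose that $\|x\|=1$, $d\perp\phi$, and*

$$\|d\|/4\le\mu\le\max\{\rho(x),\gamma\|R(x)\|\},\qquad (\phi+d)^TR(x)=0 .$$

*If $x'$ solves (1.1) on a subspace containing $x$, $\mathrm{SQP}(\mu,b,x)$, $\phi+d$, and $R(x)$, then*

$$\Delta(x')\le(1-1/N+o(1))\Delta(x),$$

*uniformly as $x\to x^*$.*

*Proof.* Let $\epsilon=\|e\|_A$, which we may assume is positive. The quantities $t^2$, $\rho=\rho(x)$, $R=R(x)$, $\mu$, and $d$ are all $O(\epsilon)$. Since $R=-Ae-\rho x$, the orthogonality hypothesis gives

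$$\rho t=O(\epsilon^2). \tag{3.1}$$

For $\mu>0$, (2.4) and (2.5) give $\hat\mu=\bar\mu+O(\epsilon^2)$ and

$$e+z_+=-\bar\mu w+O(\epsilon^2),\qquad\text{where } \bar\mu=\frac{t^2}{2(m+t^2/\mu)} . \tag{3.2}$$

Moreover, $\|(t+z_1)d\|\le|t|\,\|d\|+4|\hat\mu t|=O(\epsilon^{3/2})$.

If $\mu=0$, then $d=0$ and the first relation in (3.2) holds with $\bar\mu=0$. Indeed, (2.1) is then consistent and gives $e+z_+=-\hat\mu A^\dagger u$. Here $\hat\mu=0$ if $t\ne0$, while $\hat\mu\,u^TA^\dagger u=-\|e\|^2/2$ if $t=0$.

In either case the subspace contains

$$x+z-(t+z_1)(\phi+d)=x^*-\bar\mu w+O(\epsilon^{3/2}).$$

This vector has norm $1-\bar\mu m+O(\epsilon^{3/2})$. If the norm exceeds one, we normalize the vector. Otherwise we reach the sphere by adding an $O(\epsilon^{1/2})$ multiple of $\phi+d$. Either operation changes the component orthogonal to $\phi$ by $O(\epsilon^{3/2})$. Hence

$$\Delta(x')^{1/2}\le\bar\mu\sqrt m+O(\epsilon^{3/2}). \tag{3.3}$$

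If $|\rho|>\epsilon^{4/3}$, then (3.1) gives $\bar\mu\le t^2/(2m)=O(\epsilon^{4/3})$, and the lemma follows from (3.3).

Suppose then that $|\rho|\le\epsilon^{4/3}$, and put $X=\|R\|/\epsilon$. We have $X\ge1-o(1)$, so $\mu\le\gamma X\epsilon$ for small $\epsilon$. By (2.3), $t^2/2\le-w^TAe\le\sqrt m\,\epsilon$. Since $\bar\mu$ increases with both $\mu$ and $t^2$, and $m\le1$, (3.3) yields

$$\frac{\Delta(x')}{\Delta(x)}\le\Big(\frac{\gamma X}{\gamma X+2}\Big)^2+o(1). \tag{3.4}$$

The subspace also contains $x+R/\kappa$, which has norm $1+O(\epsilon^2)$. Normalizing this vector, and using $R^TAe=-\|R\|^2$ and $\|A\|\le\kappa$, we obtain

$$\frac{\Delta(x')}{\Delta(x)}\le1-\frac{X^2}{\kappa}+o(1). \tag{3.5}$$

If $N=\kappa$, then (3.5) suffices. Otherwise $N^3=\gamma^2\kappa$. We then use (3.5) when $\gamma X\ge N$, and (3.4) when $\gamma X<N$, noting that $(N/(N+2))^2\le1-1/N$. ∎

*Proof of Theorem 3.1(a).* In both algorithms $\Delta_k$ is nonincreasing, so the iterates stay near $x^*$ by (2.3). By first-order optimality, $R(x_{k+1})$ is orthogonal to the subspace from which $x_{k+1}$ was computed. For Algorithm 1, Lemma 3.2 therefore applies with $d=0$ and $\gamma=r$ in every iteration after the first.

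In Algorithm 2, $\theta=\theta(v)$ is also nonincreasing, and so it stays small. Write $v$ as a multiple of $\phi+d$ with $d\perp\phi$. Then

$$\frac{\|d\|^2}{1+\|d\|^2}\le\theta,\qquad \theta-\theta^2\le\operatorname{res}(v)^2\le\kappa\theta,$$

so $\operatorname{res}(v)-\theta\ge\|d\|/4$. If an iteration does not perform the extra solve in step 3, then Lemma 3.2 applies to the next iteration with $\gamma=1$.

Suppose that the extra solve is performed at $(x,v)$. Its shift $\mu'$ satisfies $0<\mu'\le\sqrt{\kappa\theta}$. The enlarged subspace contains $(A+\mu'I)^{-1}v$, which is a multiple of $\phi+\mu'(A+\mu'I)^{-1}d$. Hence the new Rayleigh quotient is $O(\theta^2)$. In addition,

$$\Delta(x)=-(x-x^*)^TR-\tfrac12\rho\,(t^2+\|e\|^2),\qquad |\rho t|=|\phi^TR|\le\|R\|,$$

so near $x^*$ we have $\Delta(x)=O(\|R\|)$. The test in step 3 now gives $\Delta(x)=O(\sqrt\theta)$.

Consequently, if $j$ of the first $k$ iterations contain an extra solve, then $\Delta_k\le C_1\exp(-C_22^j)$ for fixed positive constants. Also, at least $k-j-1$ of these iterations satisfy Lemma 3.2. We use the first fact when $j\ge\sqrt k$ and the second otherwise. This shows that $\Delta_k\to0$, so the $o(1)$ terms tend to zero, and (a) follows. ∎

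### 3.2. A rescaled iteration

For the lower bound we write

$$x=x^*+t\phi+t^2E,\qquad v=\pm\frac{\phi+t^2D}{\|\phi+t^2D\|},\qquad E,D\perp\phi,\quad t\neq0 .$$

The *shape* of the iterate is $\xi=(E,D)$ for Algorithm 2. For Algorithm 1 it is $\xi=E$, and we set $D=0$. Let $P_*=I-x^*x^{*T}$. For arbitrary $E,D\perp\phi$, define

$$\Sigma=r\|P_*AE\|\ \text{ (Algorithm 1)},\qquad \Sigma=\|AD\|\ \text{ (Algorithm 2)},$$

$$Z=-E-\frac{w}{2(m+1/\Sigma)},\qquad \mathcal T=\operatorname{span}\{x^*,Z,P_*AE,\dots,(P_*A)^\ell E\}.$$

Let $\Pi$ be the $A$-orthogonal projector on $\phi^\perp$ whose kernel is $\mathcal T$, and set

$$\tau(\xi)=(-2x^{*T}\Pi E)^{1/2},\qquad \Psi(\xi)=\Pi\xi/\tau(\xi)^2,$$

where $\Pi$ acts on each component of $\xi$.

We call $\xi$ *regular* if $|x^{*T}AE|<\Sigma$, the $\ell+2$ generators of $\mathcal T$ are independent, and $x^{*T}\Pi E<0$. For Algorithm 2 we also require $\|A\Pi D\|<\|A\Pi E\|$. The regular shapes form an open set on which $\tau$ and $\Psi$ are smooth.

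**LEMMA 3.3.** *Let the shape $\xi$ of a feasible iterate lie in a fixed compact set of regular shapes. Apply one iteration with $b$ replaced by $b+c$. If $\eta=|t|+\|c\|/|t|^3$ is sufficiently small, then Algorithm 2 makes no extra solve, and for either algorithm the new iterate satisfies*

$$|t'|=|t|\big(\tau(\xi)+O(\sqrt\eta)\big),\qquad \xi'=\Psi(\xi)+O(\sqrt\eta).$$

*Proof.* Direct expansion gives

$$R(x)=-t^2(P_*AE+O(\eta)),\qquad \rho(x)=-t^2(x^{*T}AE+O(\eta)),$$

together with $\theta(v)=O(t^4)$ and $\operatorname{res}(v)=t^2(\|AD\|+O(\eta))$. Thus $\mu=t^2(\Sigma+O(\eta))$ in both algorithms. In (2.5) the numerator is $t^2(\frac12+O(\eta))$ and the denominator is $m+1/\Sigma+O(\eta)$. By (2.4),

$$z_1=O(t),\qquad z_+=t^2(Z+O(\eta)).$$

From each of the other generators of $\mathcal S$, subtract the multiple of $\phi+t^2D$ that removes its $\phi$ component. After rescaling, the resulting vectors are within $O(\eta)$ of the generators of $\mathcal T$. Hence

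$$\mathcal S=\operatorname{span}\{\phi+t^2D\}\oplus\mathcal T',\qquad \mathcal T'\subset\phi^\perp,$$

and the $A$-orthogonal projector with kernel $\mathcal T'$ is $\Pi'=\Pi+O(\eta)$. Since $x\in\mathcal S$, the points of $\mathcal S$ are exactly

$$x'=x^*+ts\phi+t^2\tilde E,\qquad \tilde E=\Pi'(E+t(s-1)D)+Y,$$

with $s\in\mathbf R$ and $Y\in\mathcal T'$. The constraint on $x'$ is

$$s^2+2x^{*T}\tilde E+t^2\|\tilde E\|^2=0, \tag{3.6}$$

and its cost, up to an additive constant, is $t^4\|\tilde E\|_A^2-2c^T(x'-x^*)$.

For $Y=0$ and bounded $s$, the left side of (3.6) is $s^2-\tau^2+O(\eta)$, so it has a bounded root. This gives a feasible point of cost $t^4(\|\Pi E\|_A^2+O(\eta))$.

Now let $x'$ be a minimizer. By (2.3), $\|x'-x^*\|^2\le2t^2\|\tilde E\|$. Comparing costs gives $\|\tilde E\|_A^2\le O(1)+O(\eta\|\tilde E\|^{1/2})$, so $\tilde E$ and $s$ are bounded. The minimal cost therefore equals

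$$t^4\big(\|\Pi E\|_A^2+\|Y\|_A^2+O(\eta)\big).$$

It follows that $Y=O(\sqrt\eta)$ and $\tilde E=\Pi E+O(\sqrt\eta)$. By (3.6), $s^2=\tau^2+O(\sqrt\eta)$.

In Algorithm 2 the new Ritz value is $O(t^4)$. The new Ritz vector $v'$ is thus a multiple of $\phi+t^2\tilde D$, where $\tilde D=\Pi'D+Y'$ is bounded and $Y'\in\mathcal T'$. Its Rayleigh quotient is $t^4(\|\Pi'D\|_A^2+\|Y'\|_A^2+O(t^4))$. Comparison with $Y'=0$ gives $Y'=O(t^2)$.

The stated estimates follow, since $t'=ts$ and the components of $\xi'$ are $\tilde E/s^2$ and $\tilde D/s^2$. Finally, $x^*\in\mathcal T$ implies $P_*A\Pi E=A\Pi E$. Hence, for Algorithm 2,

$$\|R(x')\|-\operatorname{res}(v')=t^2\big(\|A\Pi E\|-\|A\Pi D\|+O(\sqrt\eta)\big)>0,$$

and the extra solve is skipped. ∎

### 3.3. A slow two-cycle

We first choose the nodes from which the spectrum will be built.

**LEMMA 3.4.** *For each $\ell\ge1$ there are distinct $y_0,\dots,y_\ell\in[1/(4\ell^2),2]$ whose Lagrange basis polynomials $L_i$ have the following properties.*

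(i) $\sum_i|L_i(0)|\le5$ *and* $\sum_i|L_i(1)|\le3$.

(ii) *Let $g_i(\chi)=y_i(L_i(1)+\chi L_i(0))$. If $0<\chi<1/6$ and no $g_i(\chi)$ vanishes, then*

$$\Gamma:=\frac{d}{d\chi}\sum_i|g_i(\chi)|\in[-10,0).$$

*Proof.* Let $M$ be the odd member of $\{\ell-1,\ell\}$, and let $\zeta>0$ satisfy $\cosh\zeta=2$. Set

$$y_i=\frac12\Big(1-\frac{\cos(i\pi/M)}{\cosh(\zeta/M)}\Big),\qquad 0\le i\le M.$$

If $\ell$ is even, add the node $y_\ell=2$. The identity $1-\operatorname{sech}s=\tanh s\,\tanh(s/2)$ and the concavity of $\tanh$ on $[0,\infty)$ give $y_0\ge1/(4M^2)$. The first $M+1$ nodes lie in $(0,1)$ and form pairs $\{y,1-y\}$. Both nodes of the central pair are at least $1/4$.

Suppose that $\ell$ is odd. The nodes are affine images of the extreme points of the Chebyshev polynomial $T_M$, and the numbers $L_i(0)$ alternate in sign. Interpolating $T_M$ gives $\sum|L_i(0)|=T_M(\cosh(\zeta/M))=2$. By symmetry, $\sum|L_i(1)|=2$. Adding the node $2$ multiplies each old $L_i(y)$ by $(2-y)/(2-y_i)$, and the new basis polynomial is bounded by one on $[0,1]$. This proves (i), and hence $|\Gamma|\le10$.

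The product $\prod_j(1-y_j)/(-y_j)$ equals $c_\ell$, where $c_\ell=1$ for odd $\ell$ and $c_\ell=1/2$ for even $\ell$. Therefore $L_i(1)/L_i(0)=-c_\ell y_i/(1-y_i)$. With $\Omega(y)=\prod_j(y-y_j)$, we obtain

$$\Gamma=|\Omega(0)|\sum_i\frac1{|\Omega'(y_i)|}\operatorname{sign}\Big(\chi-\frac{c_\ell y_i}{1-y_i}\Big).$$

The sign is negative whenever $1/4\le y_i<1$. In each pair, the upper node has a weight $1/|\Omega'|$ at least as large as that of the lower node. So every pair contributes at most zero, and both central terms are negative. This settles odd $\ell$. For even $\ell$, the node $2$ has weight less than $1$, while each central node has weight greater than $1/2$. ∎

Assume now the hypotheses of Theorem 3.1(b). Let $\Lambda=\kappa/2$, and let $h\in[N/10,N/9]$ be a parameter to be fixed below. Then $1<h\le2\Lambda/9$. Define $\alpha\in(0,\pi/2)$ by $h=\cos^2\alpha+\Lambda\sin^2\alpha$, and put $\beta=\Lambda+1-h$. The example is

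$$A=\operatorname{diag}(0,1,\Lambda,\beta y_0,\dots,\beta y_\ell),\qquad x^*=(0,\cos\alpha,\sin\alpha,0,\dots,0)^T,\qquad b=Ax^*. \tag{3.7}$$

Since $4\ell^2\le7\kappa/18\le\beta\le\kappa/2$, its positive eigenvalues lie in $[1,\kappa]$. Multiplying $x^*$ and $b$ by $r$ therefore gives a member of $\mathcal P(\kappa,r)$.

Let $a=(0,\sin\alpha,-\cos\alpha,0,\dots,0)^T$ and $K=mh$. Computation in the second and third coordinates gives

$$P_*Aa=\beta a,\qquad m=\frac\beta\Lambda\ge\frac79,\qquad a^TA^\dagger a=\frac h\Lambda,\qquad \omega:=a^Tw=\sqrt{\frac{K-1}\Lambda}>0. \tag{3.8}$$

**LEMMA 3.5.** *The parameter $h$ can be chosen so that $\Psi$ has a two-cycle $\{\xi^*,\Psi(\xi^*)\}$ of regular shapes with the following properties.*

(i) *The two shapes have the same value of $\|E\|_A$ and the same value $\tau_*$ of $\tau$, and $1-130/N<\tau_*^4<1$.*

(ii) *The map $F=\Psi\circ\Psi$ has a smooth manifold $\mathcal M$ of fixed points through $\xi^*$. The map induced by $F'(\xi^*)$ on the quotient of the shape space by the tangent space of $\mathcal M$ has spectral radius less than one.*

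*Proof.* Identify $p\in\mathbf R^{\ell+1}$ with a vector supported on the last $\ell+1$ coordinates. The vectors $E\perp\phi$ satisfying $x^{*T}E=-1/2$ and $x^{*T}AE=0$ are exactly

$$E(p)=-\frac1{2\omega}A^\dagger(a+p).$$

For Algorithm 1, let $\mathcal V$ be the set of these shapes, and put $\gamma=r$. For Algorithm 2, let $\mathcal V$ be the manifold of shapes $(E(p),\gamma E(p))$. In that case $\gamma$ is a coordinate on $\mathcal V$, and we work near $\gamma=1/2$.

Since $\dim\phi^\perp=\ell+3$, the projector $\Pi$ has rank one at every regular shape. Thus $\Psi$ maps all regular shapes into $\mathcal V$. On $\mathcal V$ it preserves $\gamma$, and

$$\Sigma=\gamma\sqrt{1+\|p\|^2}\,/(2\omega).$$

*The map on $\mathcal V$.* Suppose that no $p_i$ vanishes. For $p'\in\mathbf R^{\ell+1}$, put $g_i=-p_ip_i'$. By (3.8), the vector $a+p'$ is orthogonal to $\mathcal T$ if and only if

$$\sum_ig_iy_i^j=1\quad(0\le j<\ell),\qquad \sum_i\frac{g_i}{\beta y_i}=\frac h\Lambda-\frac{\omega^2}{m+1/\Sigma}. \tag{3.9}$$

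After multiplication by $\beta=m\Lambda$, the last equation becomes $\sum g_i/y_i=1+\chi$, where

$$\chi=H(\|p\|^2),\qquad H(s)=\frac{K-1}{1+m\gamma\sqrt{1+s}\,/(2\omega)} .$$

So (3.9) says that $\sum_i(g_i/y_i)Q(y_i)=Q(1)+\chi Q(0)$ for every polynomial $Q$ of degree at most $\ell$. Its unique solution is $g_i=g_i(\chi)$.

The corresponding homogeneous system has only the zero solution. Hence the orthogonal complement of $\mathcal T$ in $\phi^\perp$ is the line through $a+p'$. It follows that the generators of $\mathcal T$ are independent and that $E(p')$ spans the range of $\Pi$. Projecting $E(p)$ on this line shows that $\Psi$ and $\tau$ are given by

$$p_i'=-\frac{g_i(\chi)}{p_i},\qquad \tau^2=\frac{K-1-\chi}{K+\sum_ip_i'^2/y_i},\qquad \chi=H(\|p\|^2). \tag{3.10}$$

Because $0<\chi<K-1$, we have $0<\tau<1$. The shape is regular, the extra condition for Algorithm 2 holding because $0<\gamma<1$.

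*The cycle.* Take $\gamma=1/2$ for Algorithm 2. For both algorithms, $\gamma\sqrt\kappa\ge N^{3/2}/2$. For $s\ge1$, it follows that

$$0<H(s)<\frac{2(K-1)^{3/2}}{m\gamma\sqrt{\kappa}}\le4\Big(\frac hN\Big)^{3/2}<\frac16 .$$

Also, $\sum|g_i(\chi)|\ge\sum g_i(\chi)=1$. By continuity, there is a solution $\chi_*\in(0,1/6)$ of

$$\chi=H\Big(\sum_i|g_i(\chi)|\Big). \tag{3.11}$$

Each $g_i$ is a nonconstant affine function that does not depend on $h$. For fixed $s$, the value $H(s)$ increases strictly with $h$, since $K$ and $\omega$ increase while $m$ decreases. A zero of some $g_i$ can therefore solve (3.11) for only finitely many $h$. We fix any other $h\in[N/10,N/9]$.

Let $\xi^*$ be the shape with $p_i=|g_i(\chi_*)|^{1/2}$. By (3.10) and (3.11), $\Psi$ can change only the signs of the $p_i$, and a second application restores them. Both $\|E\|_A$ and $\tau$ are independent of these signs. Lemma 3.4(i) gives

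$$\tau_*^2\ge1-\frac{(1+\chi_*)+(3+5\chi_*)}K>1-\frac5K .$$

Since $K\ge7N/90>N/13$ and $\tau_*^4\ge2\tau_*^2-1$, this proves (i).

*Stability.* Near either point of the cycle, use the coordinates $s_i=\log p_i^2$. With $\gamma$ fixed, (3.10) reads

$$s_i'=2\log\Big|g_i\Big(H\Big(\sum_j \exp s_j\Big)\Big)\Big|-s_i .$$

At the cycle, its Jacobian is $-I-2\psi UW^T$, where

$$U_i=\frac{y_iL_i(0)}{g_i(\chi_*)},\qquad W_i=|g_i(\chi_*)|,\qquad \psi=-H'(\|p\|^2).$$

The formula for $H$ gives $0<\psi<\chi_*/2<1/12$. By Lemma 3.4(ii), $W^TU=\Gamma\in[-10,0)$. Hence $U$ is an eigenvector whose eigenvalue $-(1+2\psi\Gamma)$ has modulus less than one.

Let $\mathcal M$ be the subset of $\mathcal V$ near $\xi^*$ on which $\|p'\|^2=\|p\|^2$. There, two consecutive steps use the same $\chi$, so (3.10) shows that $F$ fixes every point of $\mathcal M$. The derivative of $\|p'\|^2-\|p\|^2$ along $U$ is $-2\Gamma(1+\psi\Gamma)\ne0$. Thus $\mathcal M$ is a smooth hypersurface of $\mathcal V$, transverse to $U$.

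Finally, $F'(\xi^*)$ maps the whole shape space into the tangent space of $\mathcal V$. Its only possibly nonzero eigenvalue on the quotient is therefore $(1+2\psi\Gamma)^2<1$. ∎

### 3.4. The lower bound

It remains to show that the actual iterates follow the cycle. Fix $q$ and $\bar q$ with

$$\max\{0,1-130/N\}<q<\tau_*^4<\bar q<1 .$$

In the next lemma, $x^*$ and $\Delta$ always refer to the unperturbed example (3.7).

**LEMMA 3.6.** *There is an $\eta_*\in(0,1/64]$ with the following property. Suppose that $0<|t_0|<\eta_*$ and $\|\xi_0-\xi^*\|<\eta_*$, and run the algorithm with $b$ replaced by $b+c$. For each $k\ge0$ satisfying*

$$\|c\|\le\eta_*\big(q^{k/4}|t_0|\big)^3, \tag{3.12}$$

*the following three ratios lie in $[q,\bar q]$:*

$$\frac{t_{k+1}^4}{t_k^4},\qquad \frac{\Delta(x_{k+1})}{\Delta(x_k)},\qquad \frac{\|x_{k+1}-x^*\|^4}{\|x_k-x^*\|^4}.$$

*Proof.* Choose smooth coordinates $(\xi^\parallel,\xi^\perp)$ centered at $\xi^*$ in which $\mathcal M=\{\xi^\perp=0\}$. By Lemma 3.5(ii), there are a norm, a constant $\vartheta<1$, and a compact product neighborhood $\mathcal U$ on which

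$$|F(\xi)^\perp|\le\vartheta|\xi^\perp|,\qquad |F(\xi)^\parallel-\xi^\parallel|\le C|\xi^\perp| . \tag{3.13}$$

Recall that $\Delta=t^4\|E\|_A^2$ and $\|x-x^*\|^2=t^2(1+t^2\|E\|^2)$. By Lemmas 3.3 and 3.5(i), we may shrink $\mathcal U$ so that the three ratio bounds hold whenever $\xi_k$ is sufficiently close to $\mathcal U\cup\Psi(\mathcal U)$ and $\eta_k=|t_k|+\|c\|/|t_k|^3$ is sufficiently small. If $\xi_k\in\mathcal U$ and $\eta_k$ is small, then $\eta_{k+1}=O(\eta_k)$, and two applications of Lemma 3.3 give

$$\xi_{k+2}=F(\xi_k)+O(\sqrt{\eta_k}). \tag{3.14}$$

We prove by induction that the ratio bounds hold and that the shapes of even index lie in $\mathcal U$. Suppose this is known for indices below $k$, and that $k$ satisfies (3.12). Then $\|c\|\le\eta_*|t_k|^3$, so

$$\eta_i\le\eta_*\big(\bar q^{\,i/4}+\bar q^{\,3(k-i)/4}\big)\qquad(0\le i\le k).$$

Thus $\sum_{i\le k}\sqrt{\eta_i}=O(\sqrt{\eta_*})$, uniformly in $k$ and $c$. Summing (3.13) and (3.14) gives first

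$$\sum_{2j\le k}|\xi_{2j}^\perp|=O(\sqrt{\eta_*}),\qquad\text{and then}\qquad \max_{2j\le k}|\xi_{2j}^\parallel|=O(\sqrt{\eta_*}).$$

For a small $\eta_*$ independent of $k$ and $c$, we conclude that $\xi_k\in\mathcal U$ if $k$ is even. If $k$ is odd, then $\xi_k$ is within $O(\sqrt{\eta_*})$ of $\Psi(\mathcal U)$. In both cases the ratio bounds hold at $k$. ∎

The starts described in Lemma 3.6 form an open set. This set contains a start for every small $t_0\ne0$: multiply the $E$ component of $\xi^*$ by the factor $1+O(t_0^2)$ that enforces $1+2x^{*T}E+t_0^2\|E\|^2=0$. Its closure therefore contains the exact start. When $c=0$, condition (3.12) holds for all $k$, and Lemma 3.6 gives Theorem 3.1(b).

## 4. Nearby problems and a remedy

The slow behavior does not require the data to lie exactly on the boundary. If $\phi^Tc\ne0$, the problem with vector $b+c$ is nondegenerate, so it belongs to the class covered by [7, Theorem 3.1]. Nevertheless, the iteration can have an arbitrarily long linear phase.

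**COROLLARY 4.1.** *Under the hypotheses of Theorem 3.1(b), take the example (3.7) and fix a start as in Lemma 3.6. There are $C_1,C_2>0$ such that, for every $c$, the iterates for the problem with vector $b+c$ and any solution $x_c^*$ of that problem satisfy*

$$\|x_k-x_c^*\|\ge C_1q^{k/4}\qquad\text{whenever}\quad q^{k/4}\ge C_2\|c\|^{1/3}.$$

*Proof.* By (2.3) and the optimality of $x_c^*$,

$$\tfrac14\|x_c^*-x^*\|^4\le\Delta(x_c^*)\le2\|c\|\,\|x_c^*-x^*\|,$$

so $\|x_c^*-x^*\|\le2\|c\|^{1/3}$. Under (3.12), this is at most $q^{k/4}|t_0|/2$, because $\eta_*\le1/64$. Lemma 3.6 gives $\|x_k-x^*\|\ge|t_k|\ge q^{k/4}|t_0|$. Take $C_1=|t_0|/2$ and $C_2=1/(\eta_*^{1/3}|t_0|)$. ∎

For $N\ge260$, it thus takes $\Omega(N\log(1/\|c\|))$ iterations, as $c\to0$, to come within $\|c\|^{1/3}$ of the solution.

The SQP iterate is a single combination of $(A+\mu I)^{-1}b$ and $(A+\mu I)^{-1}x$. When an exact eigenvector is available, keeping the two vectors separately removes the obstruction.

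**PROPOSITION 4.2.** *For a problem in $\mathcal P(\kappa,r)$, add $(A+\mu I)^{-1}b$ to the subspace of Algorithm 1. Then there is a constant $C$ such that $\Delta_{k+1}\le C\Delta_k^2$ whenever $x_k\ne x^*$ is sufficiently near $x^*$.*

*Proof.* In the normalized problem, $\mu=r\|R(x)\|=O(\Delta(x)^{1/2})$. Also $\mu>0$, since $\Delta(x)=O(\|R(x)\|)$ by section 3.1. We have $x+z=(A+\mu I)^{-1}(b-\nu x)$, and $\nu=\hat\mu-\mu\ne0$ by (2.6). The subspace therefore contains

$$(A+\mu I)^{-1}(b+\mu x)-t\phi=x^*+\mu Ge .$$

Normalizing this vector gives a feasible point within $O(\mu\|e\|)=O(\Delta(x))$ of $x^*$. Its cost error is $O(\Delta(x)^2)$. ∎

Our lower bounds concern the two iterations of section 3, not every subspace method. Like the local theory in [7], they do not address which starts are produced by the Lanczos startup phase. Within this setting, Theorem 3.1 determines the worst-case number of iterations per digit for large $N$, up to an absolute constant, and keeping as many as $\sqrt\kappa/4$ Lanczos vectors does not change its order.
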